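# The complexity of robust constraint satisfaction for linear systems with measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how hard it is to decide whether any controller can keep a linear time-invariant system within its state and input constraints, despite bounded disturbances and bounded measurement noise. The system is known, controllable and starts at the origin, and all sets are rational polytopes with the origin in their interior. Posed exactly, the question is undecidable. Posed with a relative margin that is part of the input, it is EXPSPACE-complete, already for stable systems with 14 states. If the dimensions are bounded by a constant of at least 14 and all numbers are written in unary, it is PSPACE-complete, whereas its noise-free counterpart is solvable in polynomial time. Moreover, on some feasible 14-state systems every safe controller solves a PSPACE-complete problem while it runs. The hardness results for the margin problem use margins that shrink with the instance. They rest on the fact that a two-state system with a noisy sensor can act as a delay line of arbitrary length.

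## I. Introduction

Controllers based on online convex optimization (OCO) promise hard constraint satisfaction at a low computational cost [1]–[3]. Nonhoff, Dall'Anese and Müller [1] obtain such a guarantee, together with a dynamic regret bound, in the presence of both disturbances and measurement noise. They treat the measured state as the state of a system with a larger disturbance set, and then tighten the constraints as in robust model predictive control [4]. Observer-based tube methods make a similar reduction [5]. These designs need the resulting tube to fit within the constraints, which is sufficient for safe operation but not necessary. Could a better design keep the computations cheap and work whenever safe operation is possible with some margin?

The underlying feasibility problem goes back to Bertsekas and Rhodes [6]. For noise-free measurements, robust controlled invariant sets can be approximated to any accuracy [7]. With noise, the exact solutions propagate the set of all states consistent with the data [8], [9]. To our knowledge, it has remained open whether the cost of doing so is inherent.

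A related line of research studies control problems through complexity theory [10]. Imperfect information raises the complexity of finite games [11] and of Markov decision processes [12]. Those reductions use discrete choices and arbitrary transition rules. In the present setting, all sets are convex, safe controllers can be averaged, and the input has no influence on what the controller learns. For linear systems without disturbances, reachability is undecidable for certain nonconvex input sets, and for polytopic input sets it is at least as hard as open problems on linear recurrences [13].

In this work, we settle the complexity of the feasibility problem under the assumptions that [1] makes on the system and the noise. In fixed dimension and with unary data, measurement noise turns a polynomial-time problem into a PSPACE-complete one. With binary data the problem is EXPSPACE-complete, and without a margin it is undecidable. Unless PSPACE ⊆ P/poly, no amount of offline design yields safe controllers of polynomial online complexity for all strictly feasible instances.

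The main new ingredient is a delay line that is stored in the controller's uncertainty about a two-dimensional state. We combine it with three known ideas: games against nature and interactive proofs [14]–[16], the replacement of probabilities by bets [17], and convex hull formulations of disjunctions [18].

Section II states the problem, and Section III gives an algorithm that solves it. Section IV contains the results. Section V constructs the hard systems, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathbb B$ for its unit ball. Sums of sets are Minkowski sums. Polytopes are bounded, and boxes are centered at the origin. The symbol $O(\cdot)$ hides absolute constants.

## II. Setting

We consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \tilde x_t=x_t+v_t,\qquad x_0=0, \tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and reading $\tilde x_t$. The constraints are $x_t\in\mathcal X$ and $u_t\in\mathcal U$. We specialize Assumptions 1 and 2 of [1] to polytopes.

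**Assumption 1.** For all $t$, $w_t\in\mathcal W$ and $v_t\in\mathcal V$, where $\mathcal W$ and $\mathcal V$ are polytopes with $0$ in their interior.

**Assumption 2.** The pair $(A,B)$ is controllable, and $\mathcal X$ and $\mathcal U$ are polytopes with $0$ in their interior.

All data are rational, and polytopes are given by inequalities. In the *noise-free* case we instead take $\mathcal V=\{0\}$ and keep the disturbance $w_t$.

**Definition 1.** A *controller* is any sequence of maps $u_t=\pi_t(\tilde x_0,\dots,\tilde x_t)$. It has *level* $\gamma$ if $x_t\in\gamma\mathcal X$ and $u_t\in\gamma\mathcal U$ for all $t$ and all admissible $w,v$. The infimum of the achievable levels is $\gamma^*$.

Level 1 means robust constraint satisfaction. If $\pi$ has level $\gamma$, then $c\,\pi(\cdot/c)$ has level $c\gamma$ for the sets $c\mathcal W$ and $c\mathcal V$. Hence $1/\gamma^*$ is the supremum of the tolerable scalings of the uncertainty. A deterministic OCO algorithm becomes a controller once a cost sequence is fixed, so our lower bounds apply to it regardless of its regret.

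**Definition 2.** The input of the problem MARGIN is a system (1) with its four sets and a rational $\varepsilon\in(0,1]$. It is promised that $\gamma^*\le1$ or $\gamma^*\ge1+\varepsilon$, and the task is to decide which holds. The problem MARGIN$_d$ is the variant in which $n,m\le d$ and all numerators and denominators, including those of $\varepsilon$, are written in unary.

We denote the input length by $\ell$. Algorithms need to be correct only under the promise. Hardness refers to polynomial-time many-one reductions whose outputs satisfy the promise.

## III. Algorithm

Let $K$ be a gain such that $A_K:=A+BK$ is nilpotent. Choose an integer $\Gamma\ge100$ with
$$\frac1\varepsilon,\ \|A\|,\ \|B\|,\ \|K\|,\ \sum_{k\ge0}\|A_K^k\|\ \le\Gamma,\qquad \Gamma^{-1}\mathbb B\subseteq\mathcal X,\mathcal U,\mathcal W,\mathcal V\subseteq\Gamma\mathbb B, \tag{2}$$
omitting $\mathcal V$ in the noise-free case. The controllable canonical form and Cramer's rule give such $K$ and $\Gamma$ in polynomial time. They give $\Gamma\le2^{\mathrm{poly}(\ell)}$ for MARGIN and $\Gamma\le\mathrm{poly}(\ell)$ for MARGIN$_d$.

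**Algorithm 1 (robust feasibility with a margin).**

*Initialization:* Set $\gamma_1=1+\varepsilon/2$, $\delta=\Gamma^{-2}$, $T=\Gamma^8$, $\theta_k=\min\{k/\Gamma^5,1\}$ and $\Theta=\sum_{k=0}^{T-1}\theta_k$. A grid point is a vector with entries in $\Gamma^{-4}\mathbb Z$.

[S1] *Finite game.* For $t=0,\dots,T-1$, an opponent names a grid point $y_t\in3\Gamma\mathbb B$, and then a player names a grid point $u_t\in\gamma_1\mathcal U$. The opponent wins if, for some $t<T$, there are $w_0,\dots,w_{t-1}\in(1+\delta)\mathcal W$ whose states satisfy
$$y_s-x_s\in(1+\delta)\mathcal V\ \text{ for all }s<t,\qquad x_t\notin\gamma_1\mathcal X.$$
Evaluate this game by depth-first search.

[S2] *Decision.* If the opponent wins, report $\gamma^*\ge1+\varepsilon$. Otherwise report $\gamma^*\le1$. In the latter case, [S3] and [S4] define a controller.

[S3] *Copies.* Let $\bar w_0=\tilde x_0$ and $\bar w_{t+1}=\tilde x_{t+1}-A\tilde x_t-Bu_t$. For each integer $j>-T$, copy $j$ is active at the times $t\ge0$ with $0\le t-j<T$. Its first reading is $\tilde x^j_t=\theta_{t-j}\bar w_t$, and afterwards
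$$\tilde x^j_{t+1}=A\tilde x^j_t+Bu^j_t+\theta_{t+1-j}\bar w_{t+1}.$$
It obtains $u_t^j$ by applying the winning strategy to its readings, rounded to the grid.

[S4] *Control input.* Let $\bar x_t=\Theta^{-1}\sum_j\tilde x^j_t$ and $\bar u_t=\Theta^{-1}\sum_ju^j_t$, summed over the active copies. Apply $u_t=\bar u_t+K(\tilde x_t-\bar x_t)$.

**Interpretation of Algorithm 1.** Step [S1] only certifies safety over a finite horizon. Steps [S3] and [S4] extend it to all times by sharing the uncertainty among $T$ staggered copies. The weights $\theta_k$ fade each copy in, because a new copy does not know the current measurement error. The gain $K$ removes the small residue that an expiring copy leaves behind.

## IV. Theoretical Results

All proofs are given in the appendix. We begin with the upper bounds.

**Lemma 1.** Suppose Assumptions 1 and 2 hold. If $\gamma^*\le1$, the player wins the game in [S1]. If the player wins, [S3] and [S4] achieve a level below $1+\varepsilon$. Hence Algorithm 1 decides MARGIN, and it does so in space $\mathrm{poly}(\ell,\Gamma)$.

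Without noise, it suffices to discretize the state. The next lemma is a quantitative form of a standard argument, compare [7].

**Lemma 2.** In the noise-free case, MARGIN can be decided in time $\Gamma^{O(n+m)}\mathrm{poly}(\ell)$. If $\gamma^*\le1$, the same computation yields a controller of level $1+\varepsilon$ that consists of a lookup table and a linear feedback.

For the lower bounds, a *verifier* is a one-tape Turing machine $\mathsf M$ that starts on a blank tape and always stops within $S$ steps. In each step it tosses a fair coin and then receives a bit from a prover, who sees all coins tossed so far. Its *value* $\alpha(\mathsf M)$ is the largest acceptance probability that a prover can achieve. We write $|\mathsf M|$ for its description length.

**Lemma 3.** Given $\mathsf M$ and $S$, one can compute in time $\mathrm{poly}(|\mathsf M|,\log S)$ a system satisfying Assumptions 1 and 2, and a margin $\varepsilon$, with the following properties.

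1. We have $n=m=14$ and $B=I$, the matrix $A$ is Schur stable, and $\mathcal U,\mathcal V$ are boxes. All numerators and denominators are at most $\mathrm{poly}(|\mathsf M|,S)$ in absolute value.
2. If $\alpha(\mathsf M)\le3/5$, some controller has level 1.
3. If $\alpha(\mathsf M)\ge9/10$, no controller has level $1+\varepsilon$.

This leads to the main result.

**Theorem 1.** Under Assumptions 1 and 2, the following classification holds.

| Problem | Noise-free measurements | Noisy measurements |
|---|---|---|
| MARGIN$_d$, for fixed $d\ge14$ | in P | PSPACE-complete |
| MARGIN | in EXPTIME | EXPSPACE-complete |

Both hardness statements hold already for $n=m=14$, Schur stable $A$, $B=I$, and boxes $\mathcal U,\mathcal V$.

*Sketch of proof:* The upper bounds are Lemmas 1 and 2. For hardness, we apply Lemma 3 to the verifiers provided by IP = PSPACE. In the system of that lemma, the disturbance plays the roles of both the prover and the coin. The controller holds a budget, may place fair bets on each coin, and must pay if the verifier accepts. It can stay solvent if acceptance is unlikely, but not if acceptance is likely.

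A bounded number of coordinates, resolved to accuracy $\varepsilon$, holds only $O(\log(1/\varepsilon))$ bits. This is too little for the verifier's tape. The tape is therefore stored in the set of states consistent with the readings, which can hold a number of bits polynomial in $1/\varepsilon$. ∎

By the space hierarchy theorem, no algorithm solves MARGIN in polynomial space, even for 14 states. This consequence needs no complexity assumption. The next result shows that the difficulty persists once feasibility is known.

**Theorem 2.** Let $L$ be a PSPACE-complete language. For every $\nu$, one can compute in time $\mathrm{poly}(\nu)$ an instance of MARGIN$_{14}$ with the following properties.

1. Some controller has level 1.
2. A fixed polynomial-time algorithm decides whether a word of length $\nu$ belongs to $L$. It does so by feeding readings to an arbitrary controller of level $1+\varepsilon$ and observing its inputs to accuracy $\varepsilon$.

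Consequently, unless PSPACE ⊆ P/poly, these instances have no family of controllers of level $1+\varepsilon$ whose inputs $u_t$ are computed to accuracy $\varepsilon$ by Boolean circuits of size $\mathrm{poly}(\nu,t)$.

Finally, the margin cannot be dropped.

**Theorem 3.** For some fixed $n$ and $m$, it is undecidable whether a system satisfying Assumptions 1 and 2 admits a controller of level 1.

**Remark 1.** The design in [1] replaces measurement noise by the disturbance set $\mathcal W+\mathcal V+(-A\mathcal V)$. Unless EXPTIME = EXPSPACE, Theorem 1 rules out every polynomial-time reduction to a noise-free instance that preserves the answer to MARGIN, even one that adds observer states.

Theorem 2 answers the question raised in the introduction. Take $(1+\varepsilon)\mathcal X$ and $(1+\varepsilon)\mathcal U$ as the constraints, so that the instances are strictly feasible. Unless PSPACE ⊆ P/poly, no OCO algorithm with polynomial work per step satisfies these constraints on all of them.

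## V. Case Study: A Hard System with 14 States

We now construct the system of Lemma 3. It depends on an integer $N$, which is larger than a suitable absolute constant and is specified below. Set
$$\lambda=1-1/N,\qquad \eta=N^{-5},\qquad \varepsilon=N^{-8},\qquad \omega=N^{-9}.$$

**The delay line.** Consider
$$e_{t+1}=A_ee_t+\begin{bmatrix}1\\-2\end{bmatrix}d_t,\qquad A_e=\lambda\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad e_0=0,\quad |d_t|\le1. \tag{3}$$
Its first coordinate will be measured with error at most $\bar v$, where
$$h=2N^2-3N+2,\qquad \bar v=h-\tfrac14.$$
For $k\ge1$, let
$$\beta_k=\lambda^k\bar v+2Nk-(2N^2-3N)(1-\lambda^k).$$

**Lemma 4.** System (3) has the following properties.

(i) Suppose $|y_t-e_{1,t}|\le\bar v+a$ for all $t\ge0$, where $a\ge0$. Let $\hat y_t$ be $y_t$ clipped to $[-\frac14,\frac14]$, and let $\hat y_t=-\frac14$ for $t<0$. Then, for all $t\ge0$ and $k\ge1$,
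$$|e_{1,t}-ke_{2,t}-\lambda^k\hat y_{t-k}|\le\beta_k+a.$$

(ii) Fix a sequence $y_t\in[-\frac14,\frac14]$, a time $\tau\ge N^2$ and a sign. There is a disturbance such that $|y_t-e_{1,t}|\le\bar v$ for all $t$ and
$$\pm\big(e_{1,\tau+k}-ke_{2,\tau+k}-\lambda^ky_\tau\big)\ge\beta_k-\eta\quad\text{for all }k\ge1.$$

Thus, given such readings, $e_1-ke_2$ ranges over an interval of known width whose center is, up to a small error, $\lambda^k$ times the reading taken $k$ steps earlier. A state constraint can therefore force the controller to reproduce that reading.

**The game.** We turn the verifier into a game between a prover and a fair coin. It has finitely many *modes* and finitely many *moves*, numbered $0,1,\dots$. Move $i$ has a source mode, a target mode, a coin value $\sigma_i\in\{0,1\}$, a set $J_i\subseteq\{0,1\}^2$ and a score $r_i$. A *position* consists of a mode and the last $N$ written bits.

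At step $t$ the coin is tossed. The prover then either stops, or chooses a move $i$ that matches the current mode and the coin, together with a bit $s_t$ such that $(s_t,s_{t-N})\in J_i$. We say that the move writes $s_t$ and reads $s_{t-N}$. The following moves are available for both coin values.

- *Idle.* The prover may stay idle with score 0, or enter the mode *erase* with score $-N-3/5$. In both cases $J_i=\{0,1\}^2$. Move 0 stays idle and has coin value 0.
- *Erase.* Each move reads 0, writes 1 and scores 1. It either stays in this mode or enters the first *run* mode. At most $N$ such moves can occur in a row, since the next one would read a 1.
- *Run.* These modes simulate $\mathsf M$, provided the last $N$ bits equal 1 on entry. When $\mathsf M$ stops, the game enters the mode *halt*, with score 1 if $\mathsf M$ accepts. All other run moves score 0.
- *Halt.* The prover stays in this mode with score 0 and $J_i=\{0,1\}^2$.

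The simulation is the usual one on a circular tape. A configuration of $\mathsf M$ is coded as a bit 0, followed by one block of $O(\log|\mathsf M|)$ bits per used tape cell and an end block. The run first writes the initial configuration. It then repeatedly writes 1s until it reads a 0, reads the configuration that follows, and writes the successor configuration with a lag of a constant number of blocks. The successor is selected by the coin and by the prover's choice between two moves, at the step in which the block under the head has just been read. All other coins are ignored.

The modes only need to store a constant number of blocks. Hence the number of moves is polynomial in $|\mathsf M|$ and independent of $N$. We choose $N\le\mathrm{poly}(|\mathsf M|,S)$ larger than the number of moves, larger than every code length plus the lag, and at least $2S+4$. One simulated step then takes at most $2N$ moves, and the whole simulation takes at most $N^2$.

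Let $G_\sigma(\kappa)$ be the supremum of the expected total score from position $\kappa$, given that the next coin is $\sigma$, over strategies that stop in bounded time. Whenever move $i$ can lead from $\kappa$ to $\kappa'$,
$$\tfrac12\big(G_0(\kappa')+G_1(\kappa')\big)\le G_{\sigma_i}(\kappa)-r_i. \tag{4}$$
Moreover, $0\le G_\sigma\le N+1$, because the prover may stop at once and no play collects more than $N+1$.

Consider a play that leaves the mode *idle*. If it makes fewer than $N$ erase moves, its total score is at most $-3/5$. If it makes exactly $N$, the simulation is correct, and its conditional expected total score is at most $\alpha(\mathsf M)-3/5$. Therefore
$$\alpha(\mathsf M)\le3/5\quad\Longrightarrow\quad G_0=G_1=0\ \text{ at all idle positions}. \tag{5}$$

**The system.** Represent move $i$ by $\phi(i)=(i,i^2)$, and let $\mathcal Q$ be the convex hull of these points. Consider tuples
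$$\big(\phi(i''),\phi(i),\phi(i'),b,b^-,c\big),\qquad b,b^-\in[0,N+1]^2,\quad c\in\{0,1\}^2,$$
where $b$ and $b^-$ are indexed by the coin values. Such a tuple is *legal* if it satisfies the implication
$$\mathrm{source}(i)=\mathrm{target}(i')\ \text{ and }\ c\in J_i\quad\Longrightarrow\quad \tfrac12(b_0+b_1)\le b^-_{\sigma_i}-r_i. \tag{6}$$
Here $i'$, $i$ and $i''$ are the previous, current and next moves, and $b_\sigma$ is the controller's budget if the next coin is $\sigma$. Let $\mathcal H\subset\mathbb R^{12}$ be the convex hull of the legal tuples. The zero tuple is legal.

The state consists of seven two-dimensional blocks,
$$x=(e,\xi),\qquad \xi=(p^0,p^1,p^2,b,b^-,c),$$
and the dynamics are given by
$$Ax=(A_ee,\ 0,\ p^0,\ p^1,\ 0,\ b,\ 0),\qquad B=I.$$
The four sets are as follows.

- $\mathcal W=\{((d,-2d),p,0,0,0,0,0):|d|\le1,\ p\in\mathcal Q\}+\omega\mathbb B$.
- $\mathcal V$ is the box with half-width $\bar v$ on $e_1$, $\omega$ on $p^0$, and $N^3$ elsewhere.
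- $\mathcal U$ is the box with half-width $N+1$ on the blocks $b$ and $c$, and $\omega/2$ elsewhere.
- $\mathcal X$ is defined by $\xi\in\mathcal H+\eta\mathbb B$ and by
$$\Big|e_1-ke_2-\lambda^k\,\frac{2c_j-1}{4}\Big|\le\beta_k+\eta,\qquad (j,k)\in\{(1,1),(2,N+1)\}. \tag{7}$$

In (7), the numbers $\lambda^k$ and $\beta_k$ are replaced by multiples of $\omega$ at distance at most $\omega$. The terms of size $\omega$ in $\mathcal W$, $\mathcal V$ and $\mathcal U$ serve to meet Assumptions 1 and 2.

## VI. Conclusion

For linear systems with polytopic constraints, disturbances and measurement noise, robust feasibility is undecidable, and deciding it up to a margin is EXPSPACE-complete. In fixed dimension at least 14 and with unary data, measurement noise alone accounts for the step from polynomial time to PSPACE-completeness. Under standard complexity assumptions, efficient designs such as that of [1] must therefore be conservative on some systems.

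These are worst-case results. The hard systems of Section V have slow poles, asymmetric sets of very different widths, and a margin that shrinks polynomially with their time constant. We have not shown hardness for a constant margin, and we have not minimized the dimension. Both questions, and the case of symmetric sets, are left for future research.

## Appendix

### A. Proof of Lemma 1

By (2), a rounding error $\rho$ with $\|\rho\|\le\Gamma^{-4}$ satisfies $\rho\in\delta\mathcal V$ if it affects a reading. If it affects an input, it satisfies $\rho\in\delta\mathcal U$ and $B\rho\in\delta\mathcal W$.

Suppose $\gamma^*\le1$. By scaling, some controller has level $(1+\delta)(1+2\delta)$ for the sets $(1+2\delta)\mathcal W$ and $(1+2\delta)\mathcal V$. The player applies this controller and rounds its inputs, as long as the named readings can be explained as in [S1]. The rounding errors count as additional disturbances. Since $(1+\delta)(1+2\delta)+\delta\le\gamma_1$, the rounded inputs lie in $\gamma_1\mathcal U$ and every explanation keeps the state in $\gamma_1\mathcal X$. Once the readings have no explanation, the opponent cannot win at any later time, and the player names 0. Thus the player wins.

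Conversely, suppose the player wins. We have $\bar w_0=v_0$ and $\bar w_{t+1}=w_t+v_{t+1}-Av_t$. Define $x_t^j=\tilde x^j_t-\theta_{t-j}v_t$. This vanishes at the first active time of copy $j$, because $\theta_0=0$ and $\bar w_0=v_0$. Afterwards,
$$x^j_{t+1}=Ax^j_t+Bu^j_t+\theta_{t+1-j}w_t-(\theta_{t+1-j}-\theta_{t-j})Av_t.$$
The last two terms together lie in $(1+\delta)\mathcal W$, since $\pm\Gamma^{-5}A\mathcal V\subseteq\delta\mathcal W$. The rounded reading differs from $x_t^j$ by an element of $(1+\delta)\mathcal V$. By induction, each active copy follows a play of the game and satisfies $x^j_t\in\gamma_1\mathcal X$, $u^j_t\in\gamma_1\mathcal U$ and $\|\tilde x_t^j\|\le\frac52\Gamma$.

At each time, the active copies have the ages $0,\dots,T-1$. Hence $\Delta_t:=\tilde x_t-\bar x_t$ satisfies $\Delta_0=0$ and
$$\Delta_{t+1}=A_K\Delta_t+\Theta^{-1}\big(A\tilde x_t^j+Bu_t^j\big)\big|_{j=t-T+1}.$$
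The last term has norm at most $4\Gamma^2/\Theta$, so $\|\Delta_t\|\le4\Gamma^3/\Theta$. Furthermore,
$$x_t=\Theta^{-1}\sum_jx^j_t+\Delta_t,\qquad u_t=\Theta^{-1}\sum_ju^j_t+K\Delta_t.$$
Since $\Theta\ge T-\Gamma^5$, the controller has level
$$\frac{\gamma_1T+4\Gamma^5}{\Theta}\le\gamma_1+6\Gamma^{-3}<1+\varepsilon.$$

The game tree has depth $2T$, and each move has polynomial bit length. A leaf is evaluated by one linear program for each time and each inequality of $\mathcal X$. Depth-first search therefore uses space $\mathrm{poly}(\ell,\Gamma)$. ∎

### B. Proof of Lemma 2

Let $\rho=\Gamma^{-6}$. For a set $\mathcal S$, let $[\mathcal S]$ consist of the points of $\mathcal S+\rho\mathbb B$ with entries in $\rho\mathbb Z$. Consider the following game on $[\gamma_1\mathcal X]$, started at 0. At $x'$, the player picks $u'\in[\gamma_1\mathcal U]$ and the opponent picks $w'\in[\mathcal W]$. The player must then move to some $x''\in[\gamma_1\mathcal X]$ with
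$$\|x''-Ax'-Bu'-w'\|\le4\Gamma\rho.$$
The player wins by continuing forever. Iterated removal of losing positions solves this game in the stated time and gives a strategy in the form of a table.

If $\gamma^*\le1$, the player wins by simulating a controller of level $\gamma_1$. In the simulation, each $w'$ is replaced by a point of $\mathcal W$ within distance $\rho$, and the resulting states and inputs are rounded.

Conversely, suppose the player wins. The controller recovers each $w_t$ from the measured states, rounds it, and uses it as the opponent's move. It applies $u_t=u'_t+K(x_t-x'_t)$. The error $x_t-x_t'$ evolves under $A_K$ with forcing at most $5\Gamma\rho$, so its norm is at most $5\Gamma^2\rho$. The resulting level is at most $\gamma_1+6\Gamma^4\rho<1+\varepsilon$. ∎

### C. Proof of Lemma 4

Set $d_t=0$ and $e_t=0$ for $t<0$. Since $A_e^k(1,-2)^\top=\lambda^k(1-2k,-2)^\top$, we have
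$$e_{1,t}=\sum_{k\ge0}g_kd_{t-1-k},\qquad g_k=\lambda^k(1-2k),\qquad \sum_{k\ge0}|g_k|=h.$$
In particular, $|e_{1,t}|\le h$. Since $(1,-k)A_e^k=\lambda^k(1,0)$, we also have
$$e_{1,t}-ke_{2,t}=\lambda^ke_{1,t-k}+\sum_{j=0}^{k-1}\lambda^j(1+2k-2j)\,d_{t-1-j}. \tag{8}$$
The coefficients in the last sum are positive and add up to $\beta_k-\lambda^k\bar v$.

(i) We claim that $|e_{1,t}-\hat y_t|\le\bar v+a$ for every $t$. This is clear if $t<0$ or if no clipping occurs. If $y_t>\frac14$, then
$$-\bar v-a\le e_{1,t}-y_t\le e_{1,t}-\tfrac14\le h-\tfrac14=\bar v.$$
The case $y_t<-\frac14$ is symmetric. Now apply (8).

(ii) For the positive sign, choose
$$d_t=-1\quad(0\le t\le\tau-2),\qquad d_{\tau-1}=\tfrac34+y_\tau,\qquad d_t=1\quad(t\ge\tau).$$
For $t\ne\tau$, the numbers $d_{t-1}$ and $d_{t-2}$ do not have opposite signs. Therefore
$$|e_{1,t}|\le|d_{t-1}-\lambda d_{t-2}|+(h-1-\lambda)\le h-\lambda\le h-\tfrac12,$$
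which gives $|y_t-e_{1,t}|\le\bar v$. At time $\tau$,
$$e_{1,\tau}=y_\tau+\bar v-\sum_{k\ge\tau}|g_k|.$$
Since $\tau\ge N^2$, the last sum is $O(N^3e^{-N})$ and hence at most $\eta$. Thus the reading $y_\tau$ is consistent as well, and (8) gives the claim. For the negative sign, apply this construction to $-y$ and negate $d$. ∎

### D. Proof of Lemma 3

*Part I: the instance.* All four sets contain 0 in their interior. The two conditions (7) bound $e$, so $\mathcal X$ is a polytope. The eigenvalues of $A$ are $0$ and $\lambda$.

For fixed $i,i',i''$ and $c$, the legal pairs $(b,b^-)$ form a polytope in $\mathbb R^4$ with at most nine facets and with vertices in $\frac1{10}\mathbb Z^4$. Thus $\mathcal H+\eta\mathbb B$ and $\mathcal W$ are convex hulls of $\mathrm{poly}(|\mathsf M|)$ points, whose numerators and common denominator are at most $\mathrm{poly}(N)$. In fixed dimension, their facets can be enumerated in time $\mathrm{poly}(|\mathsf M|,\log N)$. The facet coefficients are determinants of fixed order and hence at most $\mathrm{poly}(N)$. The rounded coefficients in (7) are found by repeated squaring with $O(\log N)$ bits of precision. This proves the running time and Property 1.

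*Part II: a safe controller.* Suppose $\alpha(\mathsf M)\le3/5$. At time $t$, clip the reading of $e_1$ to $\hat y_t\in[-\frac14,\frac14]$, and set $\hat s_t=2\hat y_t+\frac12\in[0,1]$. Let $\hat p_t$ be a point of $\mathcal Q$ nearest to the reading of $p^0$.

Introduce independent random moves $I_t$ and bits $S_t$ with $\mathbb E\phi(I_t)=\hat p_t$ and $\mathbb ES_t=\hat s_t$. Their laws are chosen as functions of $\hat p_t$ and $\hat s_t$. For $t<0$, put $I_t=S_t=\hat s_t=0$. Define
$$\kappa_t=\big(\mathrm{target}(I_t);\,S_{t-N+1},\dots,S_t\big),\qquad \mathsf b_t=\big(G_0(\kappa_t),G_1(\kappa_t)\big).$$
The controller applies $\mathbb E\mathsf b_t$ to the block $b$, $(\hat s_t,\hat s_{t-N})$ to the block $c$, and 0 elsewhere. This rule is deterministic and causal, and $u_t\in\mathcal U$.

By (5), $\mathsf b_{-1}=0$, which agrees with $x_0=0$. Also $\|\hat p_t-p^0_t\|\le3\omega$. Hence, for $t\ge0$, the vector $\xi_{t+1}$ lies within $5\omega$ of the expectation of
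$$\big(\phi(I_{t+1}),\phi(I_t),\phi(I_{t-1}),\mathsf b_t,\mathsf b_{t-1},(S_t,S_{t-N})\big).$$
This tuple is always legal. Indeed, if the premise of (6) holds, then $I_t$ leads from $\kappa_{t-1}$ to $\kappa_t$, and (4) gives the conclusion. Thus $\xi_{t+1}\in\mathcal H+\eta\mathbb B$.

The summand $\omega\mathbb B$ of $\mathcal W$ changes $e$ by at most $\omega\sum_k\|A_e^k\|=\omega N^2$. The remaining part of $e$ follows (3), and Lemma 4(i) applies to it with $a=\omega N^2$. Including the errors in $c$ and in the rounded coefficients, the left side of (7) exceeds the rounded $\beta_k$ by at most $O(\omega N^3)\le\eta$. This proves Property 2.

*Part III: a budget inequality.* Fix any controller of level $1+\varepsilon$. The points of $\mathcal H$ and the two numbers $\beta_k$ in (7) have size $O(N^2)$. Therefore every state in $(1+\varepsilon)\mathcal X$ satisfies $\xi\in\mathcal H+2\eta\mathbb B$. It also satisfies (7) with unrounded coefficients and right side $\beta_k+2\eta$.

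Call a play $(i_t,s_t)_{t\ge0}$ of the game *regular* if $i_0=0$ and it stays idle for $t<N^2+N$. Put $i_{-1}=0$. Given a regular play, feed the controller the readings
$$\tilde x_t=\big((y_t,0),\phi(i_t),0,0,0,0,0\big),\qquad y_t=(2s_t-1)/4. \tag{9}$$
Let $b_t$ and $c_t$ now denote the corresponding blocks of the input $u_t$, with $b_{-1}=0$. They depend only on the play up to time $t$.

Take any disturbance $d$ for which (3) satisfies $|y_t-e_{1,t}|\le\bar v$ at all times, for example $d=0$. We claim that the readings (9) arise from admissible $w,v$, with $e$ following (3) and
$$\xi_{t+1}=\big(\phi(i_{t+1}),\phi(i_t),\phi(i_{t-1}),b_t,b_{t-1},c_t\big). \tag{10}$$
The reading at time 0 is admissible. If the history up to time $t$ is admissible, then $u_t\in(1+\varepsilon)\mathcal U$. The blocks of $u_t$ other than $b$ and $c$ thus have norm at most $\omega$, and the summand $\omega\mathbb B$ of $\mathcal W$ can cancel them. The other summand supplies $d_t$ and $\phi(i_{t+1})$. All coordinates that are read as zero have size at most $N^3$, so $v_{t+1}\in\mathcal V$. The claim follows by induction.

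Let $t\ge N^2+N$. Use the disturbances of Lemma 4(ii), with both signs, for $(\tau,k)=(t,1)$ and $(\tau,k)=(t-N,N+1)$. They all produce the same readings and hence the same inputs. Since $\lambda^{N+1}\ge1/8$, constraint (7) at time $t+1$ yields
$$\|c_t-(s_t,s_{t-N})\|=O(\eta). \tag{11}$$

For every $t\ge0$, the vector (10) lies within $2\eta$ of the expectation of a random legal tuple $(\phi(I''),\phi(I),\phi(I'),\mathsf b,\mathsf b^-,\mathsf c)$. Hence
$$\Pr(I\ne i_t)\le\mathbb E(I-i_t)^2=\mathbb EI^2-2i_t\,\mathbb EI+i_t^2\le2\eta(1+2N),$$
and the same bound holds for $\Pr(I'\ne i_{t-1})$. If $t\ge N^2+N$, then (11) gives $\Pr(\mathsf c\ne(s_t,s_{t-N}))=O(\eta)$. For smaller $t$, we have $J_{i_t}=\{0,1\}^2$.

In both cases, with probability $1-O(N\eta)$ we have $I=i_t$ and the premise of (6) holds. On the remaining event, the conclusion of (6) for $i=i_t$ fails by at most $2N+2$. Taking expectations gives, for every regular play and every $t\ge0$,
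$$\tfrac12(b_{t,0}+b_{t,1})\le b_{t-1,\sigma_{i_t}}-r_{i_t}+O(N^{-3}),\qquad b_{t,0},\,b_{t,1}\ge-2\eta. \tag{12}$$

*Part IV: infeasibility.* Suppose $\alpha(\mathsf M)\ge9/10$. Let the prover idle for $N^2+N$ steps and then enter *erase*, writing zeros throughout. It then makes $N$ erase moves and follows an optimal strategy for $\mathsf M$. All coins after time 0 are fair. This play is regular, reaches *halt* within $3N^2$ steps, and has expected total score at least $3/10$.

The coin at time $t\ge1$ is independent of $b_{t-1}$. Taking expectations in (12) and summing over $3N^2$ steps gives
$$-2\eta\le-3/10+O(1/N).$$
This is false for large $N$, which proves Property 3. ∎

### E. Proof of Theorem 1

The four upper bounds follow from Lemmas 1 and 2 and the bounds on $\Gamma$ after (2).

For hardness, we use the following result [15], [16]. Every language $L$ in PSPACE has a polynomial-time public-coin interactive proof whose optimal acceptance probability is at least $9/10$ on words in $L$ and at most $1/10$ on all other words. Storing a word $\chi$ in the finite control gives a verifier $\mathsf M_\chi$ with $|\mathsf M_\chi|,S\le\mathrm{poly}(|\chi|)$.

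Lemma 3 then yields $\gamma^*\le1$ if $\chi\notin L$, and $\gamma^*\ge1+\varepsilon$ if $\chi\in L$. By Property 1, the instance can be written in unary in polynomial time. Since PSPACE is closed under complement, MARGIN$_{14}$ is PSPACE-hard.

If $L$ is in EXPSPACE, padding its words to a suitable length $2^{\mathrm{poly}(|\chi|)}$ gives a language in PSPACE. The verifier can generate the padding itself, so that $|\mathsf M_\chi|\le\mathrm{poly}(|\chi|)$ and $S\le2^{\mathrm{poly}(|\chi|)}$. Lemma 3 still runs in polynomial time when its output is written in binary. Since EXPSPACE is closed under complement, MARGIN is EXPSPACE-hard. ∎

### F. Proof of Theorem 2

Let the verifier first receive a word $\chi\in\{0,1\}^\nu$ from the prover, ignoring its coins. It then tosses a coin $\sigma$. It runs the interactive proof for $\chi\in L$ if $\sigma=1$, and the one for $\chi\notin L$ if $\sigma=0$. Its value is at most $\frac12(1+\frac1{10})<\frac35$. Lemma 3 thus gives an instance that admits a controller of level 1.

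Fix $\chi$ and any controller of level $1+\varepsilon$. Generate a regular play as in Part IV of Appendix D, with the prover supplying $\chi$, and stop just before the step $t^*$ at which $\sigma$ is tossed. Feed the controller the readings (9). At each step $1\le t<t^*$, choose the coin value for which the observed component of $b_{t-1}$ is smaller. The verifier ignores these coins, and the procedure takes polynomial time. The scores so far add up to $-3/5$, so (12) gives
$$\tfrac12(b_{t^*-1,0}+b_{t^*-1,1})\le3/5+O(1/N).$$

Let $\sigma^\circ$ be 1 if $\chi\in L$ and 0 otherwise. For the analysis only, continue the play with $\sigma=\sigma^\circ$, followed by fair coins and an optimal prover. The remaining expected score is at least $9/10$. Summing (12) over this continuation gives
$$b_{t^*-1,\sigma^\circ}\ge9/10-O(1/N).$$
The other component is therefore at most $3/10+O(1/N)$. Comparing the two components of $b_{t^*-1}$ decides whether $\chi\in L$.

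If the controllers were given by circuits of size $\mathrm{poly}(\nu,t)$, this procedure would give circuits of polynomial size for $L$. Then PSPACE ⊆ P/poly. ∎

### G. Proof of Theorem 3

For some fixed $k$, the following problem is undecidable [19]. Given rational column-stochastic $k\times k$ matrices $M_0,M_1$, a rational probability vector $q$, a vector $f\in\{0,1\}^k$ and a rational $\rho$, decide whether
$$f^\top M_{a_j}\cdots M_{a_1}q\le\rho\quad\text{for all binary words }a_1\dots a_j. \tag{13}$$
We may assume $f^\top q\le\rho$. Let $\mathcal Z$ be the polytope of those $z$ for which $z+q$ is a probability vector with $f^\top(z+q)\le\rho$. For $p\in\{0,1\}^2$, let $F_p(z)=M_{p_1}(z+q)-q$ if $p_2=1$, and $F_p(z)=0$ otherwise. Define
$$\mathcal H'=\mathrm{conv}\{(p,F_p(z),z):p\in\{0,1\}^2,\ z\in\mathcal Z,\ F_p(z)\in\mathcal Z\}.$$

The state is $x=(\zeta,p^0,p^1,z,z^-)\in(\mathbb R^2)^3\times(\mathbb R^k)^2$, the input is $u=(u',u'')\in\mathbb R^2\times\mathbb R^k$, and
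$$Ax+Bu=(u',\zeta,p^0,u'',z).$$
This system consists of delay chains and is controllable. Let $\mathcal N$ be the box with half-widths $1,2,3,1,2$ on the five blocks, and let $\mathcal X_0=\{0\}\times[0,1]^2\times\mathcal H'$. Set
$$\mathcal X=\mathcal X_0+\mathcal N,\qquad \mathcal U=\mathbb B,\qquad \mathcal W=\{(0,p,0,0,0):p\in[0,1]^2\}+\mathbb B.$$
Let $\mathcal V$ be the box with half-width 2 on $p^0$ and 4 elsewhere. Since $0\in\mathcal X_0$, Assumptions 1 and 2 hold.

Suppose (13) holds. Apply $u'_t=0$, so that $p^0_t\in[-2,3]^2$. Clipping the reading of $p^0_t$ to $[0,1]^2$ gives $\hat p_t$ with $\|\hat p_t-p_t^0\|\le2$. Let $P_t\in\{0,1\}^2$ be independent with means $\hat p_t$, and set $Z_t=F_{P_t}(Z_{t-1})$ with $Z_{-1}=0$. By (13), $Z_t\in\mathcal Z$ always.

Apply $u''_t=\mathbb EZ_t\in\mathbb B$, and put $u''_{-1}=0$. Then $(0,\hat p_{t+1},\hat p_t,u''_t,u''_{t-1})$ lies in $\mathcal X_0$, and $x_{t+1}$ differs from it by an element of $\mathcal N$. This controller has level 1.

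Conversely, take a controller of level 1. On every admissible history it must apply $u'_t=0$, because the constraint on $\zeta$ requires $u_t'+\mathbb B\subseteq\mathbb B$. Fix $p_t\in\{0,1\}^2$ with $p_0=p_1=p_2=0$. The readings $(0,p_t,0,0,0)$ are consistent with
$$w_t=(0,p_{t+1},0,0,0)+w'_t$$
for every sequence $w'_t\in\mathbb B$. As $w'$ varies, the inputs stay fixed, and for $t\ge2$ the state $x_{t+1}$ ranges over the whole set
$$(0,p_{t+1},p_t,u''_t,u''_{t-1})+\mathcal N.$$
This set lies in $\mathcal X_0+\mathcal N$. Comparing support functions shows that its center lies in $\mathcal X_0$.

Since $p_t$ is a vertex of the square and $F_{p_t}$ is affine, it follows that $u''_t=F_{p_t}(u''_{t-1})\in\mathcal Z$ for all $t\ge2$. In particular, $u''_2=0$. Choosing $p_{2+i}=(a_i,1)$ for $i=1,\dots,j$ now gives (13). ∎
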